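\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eq}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{Which Recurrent Architectures Have an Equilibrium\\ with Stable Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a randomly initialized ReLU network, fed its own output, has an equilibrium, and how its gradients behave there. Let $g$ be the gain relative to He initialization and $\beta$ the sum of the reciprocals of the layer widths. As $\beta\to0$, for all symmetric sub-Gaussian weights, there is with high probability exactly one equilibrium if $g<1$, and it is stable. If $g>1$ there is no stable equilibrium. For Gaussian weights we resolve the transition at finite width. The equilibrium loses stability at $\log g\sim-\sqrt{\frac12\beta\log(1/\beta)}$ and ceases to exist within $O(\sqrt\beta)$ of $g=1$, although the mean number of equilibria equals one at every gain. The proofs rest on an exact formula: at equilibrium, the Jacobian of a weight-tied net is distributed, up to signs, like that of a net whose neurons are switched on by independent coin flips.
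\end{abstract}

\section{Introduction}
The exploding and vanishing gradient problem (EVGP) was first identified in recurrent nets \cite{BSF94}. When the input to such a net is held fixed, its hidden state evolves by
\begin{equation}\label{E:iter}
x\qquad\longleftarrow\qquad f(x),
\end{equation}
where $f$ is a feed-forward block and the input enters through the biases. Recurrent backpropagation \cite{Pin87} and deep equilibrium models \cite{BKK19} take as their output an equilibrium $x_*=f(x_*)$. All gradients then pass through
\begin{equation}\label{E:implicit}
(I-J_*)^{-1}=I+J_*+J_*^2+\cdots,\qquad J_*=\text{the Jacobian of $f$ at }x_*.
\end{equation}
Before training can begin, the equilibrium should exist and be unique, the series should converge, and its sum should have a predictable size.

For feed-forward ReLU nets with layer widths $n_j$, Hanin \cite{Han18} showed that the EVGP at initialization is decided by one number,
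\[\beta=\sum_j\frac1{n_j}.\]
He named recurrent nets as a case that his method does not reach. The difficulty is that $x_*$ depends on every weight, through infinitely many passes. In this article we treat that case. We scale the weights so that $f$ has gain $g$, with $g=1$ being He initialization \cite{HZRS15}. Our contributions are the following.

\begin{enumerate}
\item \textbf{We give an exact formula for the joint law of a recurrent ReLU net and its equilibria.} It holds at finite width, on any graph, and also for orthogonal weights. It reduces existence, uniqueness and stability to questions about a linear net with independent gates (Theorem \ref{T:exact}).

\item \textbf{We prove that when $\beta$ is small, the threshold for a stable equilibrium is $g=1$, whatever the architecture and the symmetric sub-Gaussian weight distribution.} Below the threshold the equilibrium is unique and the gradients \eqref{E:implicit} concentrate in norm (Theorem \ref{T:univ}).

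\item \textbf{For Gaussian weights we find the finite width phase diagram, and it depends only on $\beta$} (Theorem \ref{T:gauss}). With $g=e^{-\delta}$ and $\delta_*=\sqrt{\frac12\beta\log(1/\beta)}$, the following holds with high probability as $\beta\to0$.
\begin{center}
\begin{tabular}{ll}
$\delta\ge(1+\ep)\delta_*$ & one equilibrium, and the series \eqref{E:implicit} converges\\
$\sqrt\beta\ll\delta\le(1-\ep)\delta_*$ & one equilibrium, and the series \eqref{E:implicit} diverges\\
$\delta\ll-\sqrt\beta$ & no equilibrium
\end{tabular}
\end{center}
We also show that in wide Gaussian nets the iteration \eqref{E:iter} finds the equilibrium for every $g<1$ (Theorem \ref{T:conv}).
\end{enumerate}

\subsection{Practical Implications}
Equilibrium models are usually made well posed by a worst case condition. For a single random layer, contraction in Euclidean norm requires $g^2<1/8$, which is the range used in \cite{LXWZL23}, and monotonicity \cite{WK20} requires $g^2<1/4$. For a typical input, we show that the true range is $g^2<1$. This matters because the $k$th term of \eqref{E:implicit} scales a fixed vector by about $g^k$. Under the worst case conditions the gradient sees only a few passes through the block, whereas near the threshold it sees about $1/\delta$.

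Finite width limits how close to the threshold one can go. He initialization itself gives no stable equilibrium when $\beta$ is small, and the number $1/\delta$ of useful passes is at most about $1/\delta_*$. The squared norm of the gradient has asymptotic relative variance $5\beta/(4\delta^2)$. Thus $1/\delta$ passes through the same weights multiply $\beta$ by $1/\delta^2$, while fresh weights would multiply it by $1/\delta$. The design rule of \cite{Han18} survives: for a given depth and number of neurons, equal widths minimize $\beta$.

Our results have three main limitations. They concern a constant input and symmetric weights and biases. The finite width phase diagram is proved only for Gaussian nets. Finally, convergence of \eqref{E:iter} from a distant start is proved on a smaller range than stability: for one layer of width $n$ we need $\delta\gtrsim n^{-1/3}$, up to logarithms, rather than $n^{-1/2}$.

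\section{Relation to Prior Work}
The moment formulas of \cite{Han18} were interpreted by Hanin and Nica \cite{HN20} as saying that, at a fixed input, the gates of a feed-forward ReLU net may be replaced by independent coin flips. For equilibrium models, Agarwala and Schoenholz \cite{AS22} computed Jacobian statistics at infinite width by treating gates and weights as freely independent. Theorem \ref{T:exact} gives an exact form of this independence for ReLU. For finitely many steps of a \emph{linear} recurrence, Seleznova \cite{Sel26} showed that finite width effects appear after $\sqrt n$ steps, which agrees with our scale $\delta\asymp\sqrt\beta$.

For one layer, the threshold $g=1$ is the prediction of mean field theory for threshold-linear nets \cite{KS15} and for the closely related Lotka--Volterra equations \cite{Bun17}. Rigorous treatments of the latter, such as \cite{AHMN24}, obtain uniqueness from positive definiteness. Sigmoidal nets behave differently above their threshold, where the mean number of equilibria is exponentially large \cite{WT13}.

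The symmetry behind Theorem \ref{T:exact}(i) is not new. Conjugation by signs is a standard device in the average case analysis of linear complementarity problems \cite{Tod86}. Serv\'an et al.\ \cite{SCGMA18} used it to show that, under a hypothesis that guarantees uniqueness, the number of surviving species in a random ecosystem is binomial. We use it with no such hypothesis, as a planted model in the sense of \cite{ACO08}, and \emph{deduce} existence, uniqueness, non-existence and convergence from it.

We also need the spectral radius of a product of arbitrarily many real rectangular random matrices, in terms of $\beta$ alone. We have not found this in the literature. One real Gaussian matrix is treated in \cite{RS14}, and complex Gaussian products in \cite{JQ17}. Our distribution-free estimate combines the characteristic polynomial method of \cite{BCG22} with path counting as in \cite{Han18}. The Gaussian eigenvalue formulas that we rederive in Appendix \ref{S:gauss} are versions of those in \cite{Ede97,SK09,FI16}.

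\section{Defining the EVGP at an Equilibrium}
\subsection{Unrolled vs.\ Implicit Gradients}
Backpropagating through $k$ passes at $x_*$ multiplies by $J_*^k$. These unrolled gradients are summable exactly when the spectral radius $\rho(J_*)$ is less than $1$. In that case $x_*$ attracts nearby states, and we call it \emph{stable}. If $\rho(J_*)>1$ the unrolled gradients explode. The implicit gradient $(I-J_*)^{-1}$ can still be computed by solving a linear system, so we study it separately, through the norms of its columns.

\subsection{Annealed vs.\ Quenched Statements}
A net may have several equilibria or none. We call a statement \emph{annealed} if it concerns the expectation of a sum over all equilibria, and \emph{quenched} if it holds for most realizations of the weights and biases. We will see that the two viewpoints agree below the threshold and disagree above it.

\section{Notation and Main Results}
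\subsection{Definition of Random Recurrent Networks}
Write $\sigma(t)=\max(t,0)$, and let $|\cdot|$ be the Euclidean norm. Fix $d\ge1$ and widths $n_1,\dots,n_d$. Set $n_0=n_d$, $N=\sum_{j=1}^dn_j$ and $\beta=\sum_{j=1}^d1/n_j$.

\begin{definition}[Random Recurrent Nets]\label{D:net}
The block $f:\R^{n_0}\to\R^{n_0}$ maps $x_0$ to $x_d$, where
\[z_j=W_jx_{j-1}+b_j,\qquad x_j=\sigma(z_j),\qquad W_j=g_j\sqrt{2/n_{j-1}}\;G_j .\]
Here $g_1=g>0$ and $g_j=1$ for $j>1$. All entries of the $G_j$ and $b_j$ are independent and symmetric around $0$. The entries of $G_j$ have a common law $\mu^{(j)}$ of variance $1$, and the biases have no atoms. The net is \emph{Gaussian} if all these entries are standard normal.
\end{definition}

Stacking the $z_j$ into $z\in\R^N$ identifies the equilibria with the set
\[\Eq=\{z\in\R^N:\ z=W\sigma(z)+b\},\]
where $W$ is the block cyclic matrix with blocks $W_j$. Let $D$ be a diagonal matrix of fair $\{0,1\}$ coin flips, independent of $(W,b)$, with blocks $D_j$. We call neuron $i$ \emph{open} if $D_{ii}=1$, and put
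\[J=D_dW_d\cdots D_1W_1,\qquad\text{so that}\qquad\det(I-tWD)=\det(I-t^dJ).\]
Throughout, $e$ is a fixed coordinate vector in $\R^{n_0}$, and $(n)_k=n(n-1)\cdots(n-k+1)$. Limits are taken along arbitrary sequences of architectures. In particular, $d$ may grow and the widths need not be comparable.

\subsection{Results}
\begin{theorem}\label{T:univ}
Fix $g$ and $L\ge1$. Suppose that the $2k$th moment of each $\mu^{(j)}$ is at most $(Lk)^k$ for all $k$, and let $\beta\to0$.
\begin{enumerate}
\item[(i)] If $g<1$, then with probability tending to $1$ there is exactly one equilibrium, and in probability
\[\rho(J_*)\to g,\qquad |(I-J_*)^{-1}e|^2\to\frac1{1-g^2}.\]
\item[(ii)] If $g>1$, then with probability tending to $1$ no equilibrium has $\rho(J_*)\le1$.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{T:univ} in Appendix \ref{S:univ}. In the next two results $c$ and $C$ are absolute constants.

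\begin{theorem}\label{T:gauss}
Let the net be Gaussian, with $g=e^{-\delta}$, and set $\delta_*=\sqrt{\frac12\beta\log(1/\beta)}$.
\begin{enumerate}
\item[(i)] If $\delta>0$, then $\P(\#\Eq\ne1)\le Ce^{-\delta^2/(5\beta)}$.
\item[(ii)] If $\delta<0$, then $\P(\Eq\ne\emptyset)\le C\beta/\min(\delta^2,1)$.
\item[(iii)] Fix $\ep>0$ and let $\beta\to0$. The probability that a stable equilibrium exists tends to $1$ if $\delta\ge(1+\ep)\delta_*$. If $\delta\le(1-\ep)\delta_*$, then with probability tending to $1$ every equilibrium has $\rho(J_*)>1$.
\item[(iv)] If $\delta\to0$ and $\delta/\sqrt\beta\to+\infty$, then
\[\frac{2\delta}{\sqrt{5\beta}}\Big((1-g^2)\,|(I-J_*)^{-1}e|^2-1\Big)\]
converges in distribution to a standard normal.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:conv}
Let the net be Gaussian, with $g=e^{-\delta}$ and $0<\delta\le1$. Suppose that $N\ge2$ and
\[\log N\sum_{j=1}^d n_j^{-1/2}\le c\,\delta^{3/2}.\]
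Fix a starting point of norm at most $N$. With probability at least $1-C/N$, the iteration \eqref{E:iter} converges geometrically to the unique equilibrium.
\end{theorem}

These are proved in Appendices \ref{S:gauss} and \ref{S:conv}. For $\delta>1$, the proof of Theorem \ref{T:conv} applies with $1$ in place of $\delta$. All three theorems come from the following exact result, which does not require a layered graph or independent weights. A \emph{sign matrix} is a diagonal matrix with entries $\pm1$.

\begin{theorem}\label{T:exact}
Let $W$ be a random $N\times N$ matrix such that $TWT$ has the law of $W$ for every sign matrix $T$. Let $b$ be independent of $W$, with independent symmetric coordinates that have no atoms. When $I-WD$ is invertible, define
\[y=(I-WD)^{-1}b,\qquad S=(2D-I)\,\mathrm{diag}(\sgn y).\]
\begin{enumerate}
\item[(i)] For every measurable $F\ge0$,
\[\E\sum_{z\in\Eq}F(W,b,z)=\E\big[F(SWS,Sb,Sy)\,;\ \det(I-WD)\ne0\big].\]
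\item[(ii)] Let $R$ be the number of eigenvalues of $WD$ in $[1,\infty)$, with algebraic multiplicity. Then
\[\P(\#\Eq\ne1)\le5\,\E R.\]
\end{enumerate}
\end{theorem}

We call $(SWS,Sb)$ the \emph{planted net}. It has the equilibrium $Sy$, whose gates are $D$. In the setting of Definition \ref{D:net}, $R$ also counts the eigenvalues of $J$ in $[1,\infty)$, and the Jacobian at $Sy$ is $J$ conjugated by a sign matrix. So for any set $\mathcal A$ of matrices that is invariant under such conjugation,
\begin{equation}\label{E:transfer}
\P(\text{some equilibrium has }J_*\in\mathcal A)\le\P(J\in\mathcal A).
\end{equation}

\begin{remark}
If the weights in Definition \ref{D:net} have no atoms, then $\det(I-WD)\neq0$ almost surely, and $\E\#\Eq=1$ at every gain. Moreover, the annealed even moments of the entries of $J_*/g$ are given exactly by the feed-forward path formula \cite[Theorem 3]{Han18}. Theorem \ref{T:gauss}(ii) shows that above the threshold these averages are carried by rare nets.
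\end{remark}

\appendix

\section{Proof of Theorem \ref{T:exact}}
A non-zero linear form in $b$ vanishes with probability $0$. Hence, almost surely, for each of the $2^N$ values of $D$ the system $(I-WD)z=b$ has no solution if it is singular, and otherwise its solution $y$ has no zero coordinate. An equilibrium solves this system with its own gates. So the equilibria are exactly the vectors $y$ for which $S=I$.

Fix $D$ and a sign matrix $T$. Replacing $(W,b)$ by $(TWT,Tb)$ preserves their law and $\det(I-WD)$, and replaces $(y,S)$ by $(Ty,TS)$. Therefore
\[\E[F(W,b,y);\,S=I]=\E[F(TWT,Tb,Ty);\,S=T]=\E[F(SWS,Sb,Sy);\,S=T],\]
where each event includes invertibility. Averaging over $T$ and summing over $D$ proves (i).

For (ii), suppose first that $W$ has a density. Almost surely, for every $D$, the non-zero eigenvalues of $WD$ are simple and their eigenvectors have no zero coordinate. Call a ray \emph{expanding} if its points satisfy $W\sigma(z)=\lambda z$ with $\lambda\ge1$. Such a ray lies on an eigenline of $WD$, where $D$ is its gate matrix. Given $D$ and an eigenline, exactly two sign matrices $T$ move the line so that it meets the orthant with gates $D$. The same averaging as above shows that the mean number of expanding rays is $2\E R$.

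If there is no expanding ray, then by compactness and homogeneity $|z-tW\sigma(z)|\ge c_W|z|$ for all $z$ and all $t\in[0,1]$, with $c_W>0$. The solutions of $z=t(W\sigma(z)+b)$ are then bounded uniformly in $t$, and the Leray--Schauder theorem gives an equilibrium.

For general $W$, apply this to $W+\ep G$, with $G$ an independent standard Gaussian matrix. Using (i) to discard large equilibria, we find that the perturbed net has an equilibrium of norm at most $M$ with probability at least $1-2\E R_\ep-\P(|y_\ep|>M)$. Let $\ep\to0$ along a sequence. Limits of bounded equilibria are equilibria, $\limsup R_\ep\le R$, and $y_\ep\to y$ when $I-WD$ is invertible. Put $p_0=\P(\det(I-WD)=0)$. Fatou's lemma, followed by $M\to\infty$, gives
\[\P(\#\Eq=0)\le2\E R+p_0 .\]
By (i), $\E\#\Eq=1-p_0$, so $\P(\#\Eq\ge2)\le\E\#\Eq-\P(\#\Eq\ge1)\le2\E R$. Since $p_0\le\E R$, this proves (ii). \hfill$\square$

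\section{Proof of Theorem \ref{T:univ}}\label{S:univ}
Put $A=J/g$ and $t_k=\tr A^k$. Constants in this section may depend on $L$. We begin by counting closed walks.

\begin{lemma}\label{L:traces}
Fix $r\ge1$. Let $\tau$ be a permutation made of $r$ cycles of length $k$, and let $I_{r,k}$ be the number of pairings of its $rk$ points that are invariant under $\tau$. If $k^{16}\beta$ is small enough in terms of $r$ and $L$, then
\[\E t_k^r=I_{r,k}+O_r(k^{r+16}\beta).\]
\end{lemma}

\begin{proof}
Expand $t_k^r$ as a sum over $r$ closed walks on open neurons, each passing $k$ times through the block. Call a single pass a \emph{strand}, and let $\tau$ send each strand to the next one in its walk. Let $\pi_j$ be the partition of the strands according to the entry of $W_j$ that they use. By symmetry, only terms in which every $\pi_j$ has blocks of even size contribute, and these terms have non-negative mean. We may thus assume $rk=2s$.

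Set $\pi_{d+1}=\tau^{-1}\pi_1$. The neuron visited in layer $j$ is constant on the blocks of the join $\pi_j\vee\pi_{j+1}$. Write $s-p_j$ for the number of these blocks. The number $m_j$ of open neurons in layer $j$ is binomial, so $\E m_j^a\le(n_j/2+a)^a$. Hence
\begin{equation}\label{E:walks}
\E t_k^r\le e^{2s^2\beta}\sum_{\pi_1,\dots,\pi_d}\ \prod_{j=1}^d\mu(\pi_j)\Big(\frac2{n_j}\Big)^{p_j},
\end{equation}
where $\mu(\pi_j)$ is the product, over the blocks of $\pi_j$, of the moments of $\mu^{(j)}$ of the corresponding orders.

If $p_j=0$, then $\pi_{j+1}=\pi_j$ is a pairing. In general, the blocks of $\pi_j\vee\pi_{j+1}$ that are larger than a pair cover at most $4p_j$ strands. Given $\pi_j$ and $p_j$, there are at most $s^{2p_j}$ choices of the join and then $(2s)^{4p_j}$ choices of $\pi_{j+1}$. Each has $\mu(\pi_{j+1})\le(Ls)^{2p_j}$. Their total weight is therefore at most $(Cs)^{8p_j}$.

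Next we count the possible $\pi_1$, given $P=\sum_jp_j$. Let $B$ be the set of strands that lie in a block larger than a pair in some join, so that $\#B\le4P$. Encode $\pi_1$ by the map $\iota$ that sends each strand to the cyclically next one in its block. A strand $a\notin B$ lies in the same pair in $\pi_1$ and $\pi_{d+1}$, so $\iota(\tau a)=\tau\iota(a)$. Thus $\iota$ is determined by $B$, its values on $\tau B$, and one value on each cycle of $\tau$. This leaves at most $(2s+1)^{8P+r}$ choices. The terms of \eqref{E:walks} with $P\ge1$ therefore sum to at most
\[e^{2s^2\beta}(2s+1)^r\Big(\prod_{j=1}^d\sum_{p\ge0}\big((Cs)^{16}/n_j\big)^p-1\Big)=O_r(k^{r+16}\beta).\]
The terms with $P=0$ are the $\tau$-invariant pairings, of which there are at most $(2s)^r$. For the lower bound, keep only the walks in which the pairs of such a pairing visit distinct neurons in every layer. These give $I_{r,k}\prod_j(n_j)_s/n_j^s\ge I_{r,k}(1-s^2\beta)$.
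\end{proof}

We have $I_{2,k}\le k+1$. For odd $k$, an invariant pairing matches whole cycles by rotations, so $I_{r,k}$ is the $r$th moment of $\mathcal N(0,k)$. Let $K$ be an odd integer with $K\sim\log^2(1/\beta)$. As $\beta\to0$, Lemma \ref{L:traces} gives
\begin{equation}\label{E:traces}
\E t_k^2\le k+2\quad(k\le K),\qquad t_K/\sqrt K\Rightarrow\mathcal N(0,1).
\end{equation}
Now let $\chi(w)=\det(I-wA)=\sum_ka_kw^k$. The coefficient $a_k$ is a signed sum over collections of disjoint cycles that use $k$ open neurons in each layer. Distinct collections give orthogonal terms, so
\begin{equation}\label{E:coeff}
\E a_k^2=\prod_{j=1}^d\frac{(n_j)_k}{n_j^k}\le e^{-k(k-1)\beta/2}.
\end{equation}

\paragraph{There are no large eigenvalues.} Fix $0<\theta<\theta'<1$. By \eqref{E:traces} and \eqref{E:coeff}, the variables $U=\sum_{k\le K}|t_k|\theta'^k/k$ and $M=\sum_k|a_k|\theta'^k$ are bounded in $L^2$. The function $\Phi(w)=\exp(-\sum_{k\le K}t_kw^k/k)$ agrees with $\chi$ to order $K$ at $0$. By the Schwarz lemma, on $|w|\le\theta$ we have
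\[|\chi-\Phi|\le(\theta/\theta')^K(M+e^U),\qquad|\Phi|\ge e^{-U}.\]
So with probability tending to $1$, $\chi$ has no zero in this disk, and $\sup_{|w|\le\theta}1/|\chi|$ is bounded in probability. By Jensen's formula the number of zeros in the disk is at most $\log M/\log(\theta'/\theta)$, which is bounded in $L^2$. Its mean therefore tends to $0$. If $g<1$, taking $\theta>g$ gives $\E R\to0$.

\paragraph{The spectral radius is not small.} Now fix $\theta>1$ and put $M=\sum_k|a_k|\theta^k$. By \eqref{E:coeff}, $\E M\le e^{C_\theta/\beta}$. If $\chi$ has no zero in $|w|\le\theta$, then $\log\chi=-\sum_kt_kw^k/k$ is analytic there, with real part at most $\log M$. Carath\'eodory's coefficient inequality gives $|t_K|\le2K\theta^{-K}\log M$, and the right side tends to $0$ in probability. By \eqref{E:traces}, the probability of this event tends to $0$. Together with the previous step, this shows that $\rho(J)\to g$ in probability.

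\paragraph{The implicit gradient.} Let $u_k=A^ke$. We claim that $\langle u_k,u_l\rangle\to\mathbf 1_{k=l}$ in $L^2$ for fixed $k,l$. Expand $\langle u_k,u_l\rangle^2$ as in Lemma \ref{L:traces}. There are now four walks, which start at $e$ and share their endpoints in pairs. Only the count of neurons in layer $d$ changes, and $\pi_1$ has a bounded number of values.

Up to $O(\beta)$, the only terms that contribute are those in which $\pi_1=\dots=\pi_d$ is a pairing and the pairs arriving in layer $d$ can be placed freely. This means that no two are forced onto the same neuron and none is forced onto $e$. The last strands of two walks with a common endpoint must then form a pair. They start from the same neuron, so either both are first strands or their predecessors form a pair. Continuing backwards forces $k=l$ and determines the pairing. Thus $\E\langle u_k,u_l\rangle^2\le\mathbf 1_{k=l}+O(\beta)$. Walks that arrive at distinct neurons in each layer give $\E|u_k|^2\ge1-O(\beta)$, and the claim follows.

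By Cramer's rule, each coordinate of $\chi(w)(I-wA)^{-1}e$ is a signed sum over a self-avoiding path from $e$ together with disjoint cycles. The terms are again orthogonal. Splitting $k$ passes between the path and the cycles shows that the coefficient of $w^k$ has mean squared norm at most $k+1$. So for $\theta<1$, the supremum of $|(I-wA)^{-1}e|$ over $|w|\le\theta$ is bounded in probability. By Cauchy's estimate, so is $\sup_k\theta^k|u_k|$. Taking $\theta>g$, we conclude that
\[|(I-J)^{-1}e|^2=\Big|\sum_kg^ku_k\Big|^2\to\frac1{1-g^2}.\]
Theorem \ref{T:univ} now follows from Theorem \ref{T:exact}(ii) and \eqref{E:transfer}. \hfill$\square$

\section{Proof of Theorem \ref{T:gauss}}\label{S:gauss}
Let $m_j$ be the number of open neurons in layer $j$. We call $D$ \emph{balanced} if $n_j/4\le m_j\le3n_j/4$ for all $j$. This fails with probability at most $\sum_j2e^{-n_j/8}\le C\beta$. Set
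\[\Lambda=|Je|^2\overset{d}{=}g^2\prod_{j=1}^d\frac{2\chi^2_{m_j}}{n_j},\]
where the factors are independent and $\chi^2_m$ is a chi-squared variable with $m$ degrees of freedom.

\subsection{Invariant Subspaces}
Condition on $D$. The non-zero eigenvalues of $J$ are those of $X=\omega H_d\cdots H_1$, where $H_j$ is an $m_j\times m_{j-1}$ standard Gaussian matrix and $\omega=g\prod_j(2/n_j)^{1/2}$.

\begin{lemma}\label{L:KR}
Let $\ell\le\min_jm_j$. Let $X'$ be defined like $X$, with dimensions $m_j-\ell$. Independently, let $Y=\omega Y_d\cdots Y_1$, where the $Y_j$ are independent $\ell\times\ell$ matrices with densities proportional to $|\det Y_j|^{m_j-\ell}e^{-\|Y_j\|_{\HS}^2/2}$. For a bounded or non-negative function $F$ of two spectra,
\[\E\sum_{\dim V=\ell,\ XV=V}F\big(X|_V,\ X \bmod V\big)=\E\big[F(Y,X')\,|\det(I-X'\otimes Y^{-1})|\big].\]
\end{lemma}

\begin{proof}
The subspaces $V$ correspond to fixed points of the map $(V_j)\mapsto(H_jV_{j-1})$ on a product of Grassmannians. The image of any given point is uniformly distributed. By the Kac--Rice formula \cite[Chapter 6]{AW09}, the left side is the mean of $F\,|\det(I-\text{derivative})|$, conditioned on a given point being fixed. Under this conditioning $H_j$ is block triangular. Its diagonal blocks are $Y_j$ and an independent Gaussian matrix $H_j'$, and the $j$th component of the derivative is $Z\mapsto H_j'ZY_j^{-1}$. Composing around the cycle gives the stated determinant.
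\end{proof}

Take $\ell=2$ and write $\Delta=|\det Y|$. As in \eqref{E:coeff},
\[\E\det(I-wX')\det(I-w'X')=h(ww'),\qquad h(x)=\sum_kc_kx^k,\quad c_k=\omega^{2k}\prod_j(m_j-2)_k .\]
The variable $|\det Y_j|$ has the Gamma law with shape $m_j-1$. Hence $c_k\Delta^{-k}$ is the likelihood ratio of the law $\P_k$ in which each $m_j$ is lowered by $k$, and
\begin{equation}\label{E:tilt}
\E[F(Y)h(1/\Delta)]=\sum_{k\ge0}\E_kF(Y).
\end{equation}
Here $\P_k$ is the zero measure if $k>\min_jm_j-2$.

Let $\Theta=\|Y\|_{\HS}^2/(2\Delta)\ge1$. The law of $Y$ is invariant under multiplication by $O(2)$. So, given its singular values, $\det Y>0$ with probability $1/2$, and in that case
\begin{equation}\label{E:trace}
\frac{\tr Y}{2\sqrt\Delta}=\sqrt{\frac{\Theta+1}2}\,\cos\vartheta,\qquad\vartheta\text{ uniform}.
\end{equation}
By the same invariance, the mean of $\Theta$ is multiplicative over the factors $Y_j$. Under $\P_k$, the variable $\|Y_j\|_{\HS}^2$ is $\chi^2_{2(m_j-k)}$ and is independent of $Y_j/\|Y_j\|_{\HS}$. Dividing $\E_k|\det Y_j|^{-1}$ by $2\E_k\|Y_j\|_{\HS}^{-2}$ gives
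\begin{equation}\label{E:Theta}
\E_k\Theta=\prod_j\frac{m_j-k-1}{m_j-k-2}\le1+C\beta
\end{equation}
whenever $D$ is balanced, $\beta\le1/40$ and $k\le1/(10\beta)$.

\subsection{Proof of (i)}
List the eigenvalues of $J$ in $[1,\infty)$ in decreasing order. The determinant in Lemma \ref{L:KR} has sign $(-1)^{i-1}$ at the $i$th eigenline. It has sign $(-1)^{i+i'-1}$ at the plane spanned by eigenlines $i<i'$. These signs sum to $\mathbf 1_{R\text{ odd}}$ and $\lfloor R/2\rfloor$ respectively. Including the sign in $F$ removes the absolute value. Since $\E\det(I-wX')=1$, the case $\ell=1$ gives
\begin{equation}\label{E:odd}
\P(R\text{ is odd})=\tfrac12\P(\Lambda\ge1).
\end{equation}
By \eqref{E:trace}, given $\det Y>0$ and the singular values, the eigenvalues of $Y$ are real with probability at most $\min(1,\Theta-1)^{1/2}$. So the case $\ell=2$, \eqref{E:tilt} and Cauchy--Schwarz give
\[\E\lfloor R/2\rfloor\le\sum_{k\ge0}\big(\E_k\min(1,\Theta-1)\big)^{1/2}\ \P_k(\Delta\ge1)^{1/2},\]
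where we now average over $D$ as well.

For $u\ge0$ we use $\Gamma(a+u)/\Gamma(a)\le(a+u)^u$, $x^u\le e^{u(x-1)}$ and $\E e^{u(2m_j/n_j-1)}\le e^{u^2/(2n_j)}$. They yield
\[\E_k\Delta^u\le e^{-2u(\delta+k\beta)+5u^2\beta/2},\qquad\E\Lambda^u\le e^{-2u\delta+9u^2\beta/2}.\]
Optimizing in $u$,
\[\P_k(\Delta\ge1)^{1/2}\le e^{-\delta^2/(5\beta)}e^{-k^2\beta/5},\qquad\P(\Lambda\ge1)\le e^{-\delta^2/(5\beta)}.\]
For $\beta\le1/40$ and $k\le1/(10\beta)$, the first factor in the sum is at most $C\sqrt\beta$ by \eqref{E:Theta}. Otherwise we bound it by $1$. Summing over $k$ gives
\begin{equation}\label{E:ER}
\E R\le Ce^{-\delta^2/(5\beta)},
\end{equation}
and (i) follows from Theorem \ref{T:exact}(ii).

\subsection{Proof of (ii)}
The idea is that an equilibrium above the threshold forces the sums of the weights or biases to be atypical. We may assume that $\beta$ is small. Let $\eta=c\min(|\delta|,1)$, with $c$ a small constant. Call a sequence $(\ep_j)_{j=1}^d$ \emph{small} if $|\sum_j\ep_j|\le\eta$ and $\sum_j\ep_j^2\le\eta^2$. If
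\begin{equation}\label{E:small}
\E\Big(\sum_j\ep_j\Big)^2+\sum_j\E\ep_j^2\le C\beta,
\end{equation}
then $(\ep_j)$ is small except with probability $C\beta/\eta^2$. Consider the statistics
\[T_j=\frac{\mathbf 1^\top G_j\mathbf 1}{n_j\sqrt{n_{j-1}}},\qquad T_j'=\frac{\mathbf 1^\top b_j}{n_j}.\]
In the original net they are independent $\mathcal N(0,1/n_j)$ variables, so both sequences satisfy \eqref{E:small}. By Theorem \ref{T:exact}(i), it suffices to show that in the \emph{planted} net the probability that both are small is at most $C\beta/\eta^2$. There each vector $\mathbf 1\in\R^{n_j}$ is replaced by $s_j=(2D_j-I)\sgn y_j$. We condition on the event that $D$ is balanced, which keeps the $D_j$ independent.

\paragraph{Notation.} Let $v_j$ and $\check v_j$ be the unit vectors along $D_jy_j$ and $(I-D_j)y_j$. Write
\[y_j=q_j\big(\cos\alpha_j\,G_jv_{j-1}+\sin\alpha_j\,b_j\big),\]
where $q_j\sin\alpha_j=1$, $q_j\cos\alpha_j=g_j\sqrt{2/n_{j-1}}\,|D_{j-1}y_{j-1}|$ and $0<\alpha_j<\pi/2$. Define
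\[\lambda_j=\sqrt{\frac2{n_j}}\,\frac{|D_jy_j|}{q_j},\qquad\kappa_j=\frac{\|v_j\|_1}{\sqrt{n_j}},\]
and define $\check\lambda_j,\check\kappa_j$ in the same way from $(I-D_j)y_j$. Since $q_j\cos\alpha_j=g_j\lambda_{j-1}q_{j-1}$, multiplying around the cycle gives
\begin{equation}\label{E:cycle}
g\prod_j\lambda_j=\prod_j\cos\alpha_j .
\end{equation}
The projection of $s_j$ onto the span of $v_j,\check v_j$ is $\bar s_j=\sqrt{n_j}(\kappa_jv_j-\check\kappa_j\check v_j)$. Put $A_j=\bar s_j^\top G_jv_{j-1}/n_j$ and $A_j'=\bar s_j^\top b_j/n_j$. Computing $\bar s_j^\top y_j$ in two ways gives
\begin{equation}\label{E:twoways}
\kappa_j\lambda_j-\check\kappa_j\check\lambda_j=\sqrt2\,(A_j\cos\alpha_j+A_j'\sin\alpha_j).
\end{equation}

\paragraph{Five small sequences.} We claim that \eqref{E:small} holds for each of
\begin{equation}\label{E:five}
\sqrt\pi\kappa_j-1,\qquad\sqrt\pi\check\kappa_j-1,\qquad\check\lambda_j-1,\qquad T_j-\kappa_{j-1}A_j,\qquad T_j'-A_j'.
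\end{equation}
Given $D$, the joint law is invariant under $(G_j,b_j,y_j)\mapsto(O_jG_jO_{j-1}^\top,O_jb_j,O_jy_j)$ for orthogonal $O_j$ commuting with $D_j$. So the $v_j,\check v_j$ are independent and uniform on their spheres. The weights and biases entering closed neurons do not affect $Dy$, so the $n_j\check\lambda_j^2/2$ are independent $\chi^2_{n_j-m_j}$ variables. Averaging over $D$, each of the first three sequences has independent terms with mean and variance $O(1/n_j)$.

For the last two, write $s_j=\bar s_j+w_j$. Then $T_j'-A_j'=w_j^\top b_j/n_j$ and
\begin{equation}\label{E:four}
T_j-\kappa_{j-1}A_j=\frac{w_j^\top G_j\bar s_{j-1}+\bar s_j^\top G_jw_{j-1}+w_j^\top G_jw_{j-1}}{n_j\sqrt{n_{j-1}}}-\frac{\check\kappa_{j-1}\,\bar s_j^\top G_j\check v_{j-1}}{n_j}.
\end{equation}
The weights leaving closed neurons do not affect $y$. So, given $(D,y)$, the last terms are independent centered Gaussians of variance at most $1/n_j$.

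Using those $O_j$ that fix $y_j$, we may replace the $w_j$ by independent random rotations of themselves. Each $w_j$ is then a sum of two independent vectors of length at most $\sqrt{n_j}$, uniformly oriented in orthogonal subspaces of dimension at least $n_j/5$. It is symmetric and has covariance at most $5I$. This settles $T_j'-A_j'$. For $d\ge2$ it bounds the second moments of the three remaining terms in \eqref{E:four} by
\[\frac{C}{n_j^2n_{j-1}}\,\E\big(|G_j\bar s_{j-1}|^2+n_j\|G_j\|^2+\|G_j\|_{\HS}^2\big)\le\frac C{n_j}+\frac C{n_{j-1}}.\]
Here we used $\E\|G_j\|^2\le C(n_j+n_{j-1})$ and $\E|G_jv_{j-1}|^2\le Cn_j$. The latter holds because $D_{j-1}y_{j-1}$ is an affine function of $y_j$ whose coefficients do not involve $G_j$. Thus $v_{j-1}$ lies in a subspace of dimension at most $n_j+1$ that is independent of $G_j$. For $d\ge3$, terms of the same type with different $j$ are uncorrelated, by the symmetry of the $w_j$. For $d\le2$ no cancellation is needed.

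For $d=1$ only the quadratic term needs a different estimate. The fourth moments of the uniform law on a sphere give
\[\E(w_1^\top G_1w_1)^2\le C\,\E\big(\|G_1\|_{\HS}^2+(\tr D_1G_1)^2+(\tr(I-D_1)G_1)^2\big)\le Cn_1^2,\]
which is the same bound. This proves the claim.

\paragraph{Conclusion.} Suppose that $(T_j)$, $(T_j')$ and the sequences \eqref{E:five} are all small. Then $(A_j)$ and $(A_j')$ have Euclidean norm $O(\eta)$, and $\sum_jA_j=O(\eta)$. Put $a^2=\sum_j\sin^2\alpha_j$. Solving \eqref{E:twoways} for $\lambda_j$, and using $1-\cos\alpha_j\le\sin\alpha_j$ and Cauchy--Schwarz, we get
\[\sum_j(\lambda_j-1)^2\le C\eta^2,\qquad\sum_j\log\lambda_j\ge-C\eta(1+a).\]
Now \eqref{E:cycle} gives
\[|\delta|=\log g\le-a^2/2+C\eta(1+a)\le C'\eta,\]
which is false when $c$ is small. So in the planted net, $(T_j)$ and $(T'_j)$ can both be small only if one of the sequences \eqref{E:five} is not. This proves (ii).

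\subsection{Proof of (iii)}
By (i), \eqref{E:transfer} and scaling, it suffices to take $g=1$ and show that $\log\rho(J)/\delta_*\to1$ in probability. We may assume $\ep<1$. By \eqref{E:ER}, applied to $\pm e^{-\delta_*}J$, real eigenvalues of modulus at least $e^{\delta_*}$ occur with vanishing probability.

With probability tending to $1$, $D$ is balanced, $B:=\sum_j1/m_j=(2+o(1))\beta$, and $\sum_j\log(2m_j/n_j)=o(\delta_*)$. The last holds because that sum is $O(\sqrt\beta)$ in probability. We condition on such a $D$ and rescale so that $\omega^2=\prod_j1/m_j$.

Let $Q$ be the law of the eigenvalue of $Y$ in the open upper half plane, a measure of mass less than $1$. By Lemma \ref{L:KR}, the eigenvalues of $X$ in that half plane have intensity $h(|z|^{-2})Q(dz)$. With $\psi=\Gamma'/\Gamma$,
\begin{equation}\label{E:mgf}
\log\E_k\Delta^u=\sum_j\int_0^u\big(\psi(m_j-1-k+x)-\log m_j\big)\,dx .
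\end{equation}

\paragraph{Upper bound.} Since $\psi\le\log$, the right side of \eqref{E:mgf} is at most $B(u^2/2-ku)$ for $u\ge0$. By \eqref{E:tilt} and Markov's inequality, the mean number of such eigenvalues with $|z|\ge e^t$ is at most
\[\sum_ke^{-(2t+kB)^2/(2B)}\le CB^{-1/2}e^{-2t^2/B}.\]
This tends to $0$ for $t=(1+\ep)\delta_*$.

\paragraph{Lower bound.} Let $t=(1-\ep)\delta_*$, and let $Z$ count the eigenvalues in
\[\Omega=\{z:\ e^t\le|z|\le e^{2t},\ \ \pi/4\le\arg z\le3\pi/4\}.\]
For $k\le\beta^{-1/2}$ and $|u|$ of order $\sqrt{\log(1/\beta)/\beta}$, we have $k+|u|=o(\min_jm_j)$, and \eqref{E:mgf} equals $(1+o(1))\beta u^2$. The G\"artner--Ellis theorem gives
\[\P_k(e^{2t}\le\Delta\le e^{4t})=\beta^{(1-\ep)^2/2+o(1)},\]
uniformly in such $k$. By \eqref{E:Theta}, $\P_k(\Theta>2)\le C\beta$. When $\Theta\le2$, \eqref{E:trace} shows that $Y$ has an eigenvalue with argument in $[\pi/4,3\pi/4]$ with conditional probability at least $c$. Summing \eqref{E:tilt} over $k\le\beta^{-1/2}$ shows that $\E Z\to\infty$.

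For the second moment, apply Lemma \ref{L:KR} first to $X$ and then to $X'$. Write $w=1/z$ and $w'=1/z'$. Let $X''$ have dimensions $m_j-4$, and put $\chi(w)=\det(I-wX'')$. The second $2\times2$ matrix has law $\P_2$, so
\begin{equation}\label{E:twopoint}
\E Z(Z-1)=\int_{\Omega^2}c_2\,|w-w'|^2|w-\bar w'|^2\ \E|\chi(w)\chi(w')|^2\ Q(dz)Q(dz').
\end{equation}
We evaluate the integrand with two standard identities for Schur functions $s_\lambda$ and zonal polynomials $\mathcal Z_\nu$ (\cite[Chapter VII]{Mac95}, \cite{HSS92}).
\begin{itemize}
\item For Haar $O\in O(m)$, the mean of $s_\lambda(MO)$ is $\mathcal Z_\nu(MM^\top)/\mathcal Z_\nu(I_m)$ if $\lambda=2\nu$, and is $0$ if $\lambda$ has an odd row.
\item For a standard Gaussian $H$ with $m$ rows and symmetric $M$, we have $\E\mathcal Z_\nu(HMH^\top)=\mathcal Z_\nu(M)\prod_{(i,j)\in\nu}(m-i+2j-1)$.
\end{itemize}
When $\nu$ has two columns, of lengths $a\ge b\ge0$, they give $\E s_{2\nu}(X'')=c_{a+2}c_b/c_2$. By the dual Cauchy identity,
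\[c_2\,\E\prod_{i=1}^4\chi(w_i)=\sum_{a\ge b\ge0}c_{a+2}\,c_b\ s_{(a,a,b,b)}(w_1,\dots,w_4).\]
Multiply by $\prod_{i<j}(w_i-w_j)$. By the determinantal formula for $s_\lambda$, the right side becomes
\[\sum_{k>l}c_kc_l\det\big(w_i^{k+1},w_i^k,w_i^{l+1},w_i^l\big)_{i=1}^4=K_{12}K_{34}-K_{13}K_{24}+K_{14}K_{23},\]
where $K_{ij}=(w_i-w_j)h(w_iw_j)$. Substituting $(w,\bar w,w',\bar w')$ shows that the integrand in \eqref{E:twopoint} equals
\[h(|w|^2)h(|w'|^2)+\frac{|(w-w')h(ww')|^2-|(w-\bar w')h(w\bar w')|^2}{4\,\mathrm{Im}\,w\ \mathrm{Im}\,w'}.\]
On $\Omega^2$ the sequence $c_k|ww'|^k$ decreases from $1$, and $\mathrm{Re}(ww')\le0$. Summation by parts gives $|h(ww')|\le\sqrt2$, so the fraction is bounded above by a constant. On the other hand $h(|w|^2)\to\infty$ uniformly on $\Omega$, since each fixed term of the series tends to $1$. Hence $\E Z(Z-1)\le(1+o(1))(\E Z)^2$, and $\P(Z>0)\to1$. This proves (iii).

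\subsection{Proof of (iv)}
Condition on a balanced $D$, and put $\xi=Je$. On the span of the open neurons in layer $d$, compare the two random fields
\[u\mapsto u-J(e+u),\qquad u\mapsto u-|e+u|\,\xi .\]
At each $u$ they have the same law. Their Jacobian determinants also have the same conditional mean, given that the field vanishes at $u$. Indeed, given the successive images of $v=e+u$ in the layers, the rows of the $W_j$ are independent. Since $\det(I-J)$ is affine in each row, its conditional mean is obtained by replacing $J$ with its conditional mean $uv^\top/|v|^2$. The derivative of the second field is $I$ minus this same matrix.

By the Kac--Rice formula, the zeros of the two fields, counted with the signs of these determinants, have the same intensity. The first field has one zero, at $v=(I-J)^{-1}e$, and its sign is positive unless $R$ is odd. For a zero of the second field, $|v|$ solves
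\[(1-\Lambda)|v|^2-2\langle\xi,e\rangle|v|=1 .\]
So there are at most two zeros. If $\Lambda<1$ there is exactly one, and its sign is positive. Now average over $D$. By \eqref{E:odd} and $\P(\Lambda\ge1)\to0$, the laws of the two zeros are within $o(1)$ in total variation.

The variable $\Lambda/g^2$ is a product of independent averages, the $j$th of $n_j$ i.i.d.\ variables with mean $1$ and variance $5$. By the central limit theorem, $\Lambda=g^2(1+\sqrt{5\beta}\,\zeta)$ with $\zeta\Rightarrow\mathcal N(0,1)$. Also $\langle\xi,e\rangle=O_{\P}(\sqrt\beta)$. Since $1-g^2\sim2\delta$,
\[(1-g^2)|v|^2=\frac{1-g^2}{1-\Lambda}\Big(1+O_{\P}\big(\sqrt{\beta/\delta}\big)\Big)=1+\frac{\sqrt{5\beta}}{2\delta}\big(\zeta+o_{\P}(1)\big).\]
Part (i) and \eqref{E:transfer} carry this over to $J_*$. This completes the proof of Theorem \ref{T:gauss}. \hfill$\square$

\section{Proof of Theorem \ref{T:conv}}\label{S:conv}
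The hypothesis gives $\delta^2/\beta\ge c^{-2}\log^2N$. So by Theorem \ref{T:gauss}(i) there is a unique equilibrium, except with probability $C/N$. By Theorem \ref{T:exact}(i), it suffices to show that in the planted net the iteration converges to the planted equilibrium, except with probability $C/N$. Conjugating by $S$, we must study the net with weights $W$, biases $b$ and activation $\phi(u)=S\sigma(Su)$. Its slopes are
\begin{equation}\label{E:slopes}
\phi_i'(u)=D_{ii}\ \text{ if }uy_i>0,\qquad\phi_i'(u)=1-D_{ii}\ \text{ if }uy_i<0.
\end{equation}
Let $M=\lceil A\log N/\delta\rceil$ and $q=3M+2$, where $A$ is a large constant, chosen before $c$. Then $q\le\sqrt{n_j}$ for all $j$.

\paragraph{A contraction estimate.} We use Gaussian conditioning, as in \cite{Bol14}. Consider any procedure that knows $D$ and $b$ and multiplies each $G_j$ by fewer than $q$ adaptively chosen vectors. Orthonormalizing these vectors produces a standard Gaussian $n_j\times q$ matrix $\Xi$, independent of $D$, whose first column is $b_j$. Each $v$ in their span has $G_jv=\Xi a$ with $|a|=|v|$.

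We claim that, except with probability $CN^{-4}$, the following holds for all $a,a',a''\in\R^q$. Let $\gamma_i=D_{ii}$ if $\mathbf 1\{(\Xi a')_i>0\}=\mathbf 1\{(\Xi a'')_i>0\}$, and $\gamma_i=1-D_{ii}$ otherwise. Then
\begin{equation}\label{E:contract}
\frac2{n_j}\sum_i\gamma_i(\Xi a)_i^2\le\Big(1+C\sqrt{\frac{q\log N}{n_j}}\Big)|a|^2 .
\end{equation}
Indeed, except with probability $2e^{-q}$, every unit vector $a$ has $|\Xi a|\le\sqrt{n_j}+C\sqrt q$ and $\|\Xi a\|_4\le C(n_j^{1/4}+\sqrt q)\le Cn_j^{1/4}$. Given $\Xi$, there are at most $(n_j+1)^{2q}$ patterns of indicators. For each of them, the $2\gamma_i-1$ are independent uniform signs. Hoeffding's inequality and a union bound over the patterns and a $1/4$-net of the sphere give \eqref{E:contract}.

Measure vectors in layer $j$ by $|v|/\sqrt{n_j}$. By hypothesis, the error terms in \eqref{E:contract} sum over $j$ to at most $\delta$. So $t$ consecutive layers with slopes of this form multiply the norm of a vector by at most
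\begin{equation}\label{E:decay}
3e^{-\delta t/(2d)},
\end{equation}
provided that the vectors involved lie in the spans above.

\paragraph{The linear net.} Apply \eqref{E:decay}, with slopes $D$, to each of the $N$ coordinate vectors separately. This gives $\|(DW)^t\|\le3Ne^{-\delta t/(2d)}$ for $t\le Md$. By submultiplicativity,
\begin{equation}\label{E:linear}
\|(DW)^t\|\le3Ne^{-\delta t/(4d)}\qquad\text{for all }t\ge0.
\end{equation}
Except with probability $C/N$, we also have $\|W\|+|b|\le N^C$ and $\min_i|y_i|\ge N^{-C}$. The second bound holds because, given $W$ and $D$, each $y_i$ is Gaussian with variance at least $\|I-WD\|^{-2}$. These exponents do not depend on $A$.

Run the linear net, with activation $u\mapsto Du$, from $0$. By \eqref{E:linear}, from its $M$th pass on, its pre-activations are within $N^{C-A/4}$ of $y$. In particular they have the signs of $y$.

\paragraph{The non-linear net.} Consider the following procedure. Run the linear net for $2M$ passes. Compute $S$ from the signs in pass $M$, and then run the non-linear net for $M$ passes from the conjugated starting point. On the event above, the computed $S$ is correct, and $\phi$ agrees with $u\mapsto Du$ along passes $M+1,\dots,2M$ of the linear net.

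Compare these passes with the non-linear ones. If $z,z'$ are corresponding pre-activations, then
\[|\phi(z)-\phi(z')|^2\le\int_0^1\sum_i\phi_i'\big(z_i'+x(z_i-z_i')\big)(z_i-z_i')^2\,dx .\]
Both $z$ and $z'$, and the pre-activations of pass $M$, lie in the column span of $\Xi$. So by \eqref{E:slopes}, for almost every $x$ the integrand has the form in \eqref{E:contract}, and \eqref{E:decay} applies to the difference of the two runs. After $M$ passes the non-linear net is therefore within $N^{C-A/4}$ of $y$.

If $A$ is large, \eqref{E:linear} and the lower bound on $|y_i|$ show, by induction on the layers, that no pre-activation ever changes sign again. From then on the dynamics is linear, and by \eqref{E:linear} it converges geometrically to $y$. \hfill$\square$

\end{document}
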